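# ENTROPY PLUS FRINGE: FINDING A KNOWLEDGE STATE UNDER LOG-SUPERMODULAR PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many queries does it take to learn which capabilities a system has mastered? A prerequisite network allows the order ideals of a poset as states. We draw the state from a known, strictly positive, log-supermodular population. Two lower bounds are immediate: the entropy $H_2$ in bits, and the mean size $F$ of the fringe, the set of nodes that must be read even to confirm a supplied state. We prove that on every network $\frac32H_2+6F$ exact queries suffice on average, and so do $(1+\varepsilon)H_2+O_\varepsilon(F)$. Neither bound involves the size or width of the network. The proof rests on a weighted form of the Linial–Saks central element theorem: some node is roughly balanced or lies on the fringe with constant probability. Under fresh symmetric noise of known level, with error at most $\delta\le1/4$ at every ideal, we determine the leading constants of both terms, up to a factor $1-\delta$ and an additive error of order $\mathbb E[\varphi\log(1+\varphi)]$, where $\varphi$ is the fringe size. The same search tests any hypothesis at the order of its supplied state cost plus an overhead independent of $\delta$. The law fails if log-supermodularity is weakened to positive association. Our policies are greedy in posterior probabilities, and we bound their queries, not their running time.

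## 1 INTRODUCTION

An evaluator who wants to know a system's state must find that state and confirm it. Finding costs at least the entropy of the population the system comes from. Confirming costs at least one query at each node of the *fringe*: the most advanced mastered capabilities and the most basic missing ones. We ask when these two costs account for everything.

On a chain of capabilities, entropy plus two queries suffice (Gilbert & Moore, 1959). Among $n$ unrelated capabilities, all $n$ must be read however small the entropy is. In both cases the sum of the two bounds has the right order. The private witnesses of Anonymous (2027) suggest a third cost. If exactly one of $t$ advanced capabilities is mastered, locating it can take order $t$ queries, although its location carries only $\log_2t$ bits. That paper proves that discovery and confidence add on private witness networks, where the discovery term is itself an optimization over policies. Its bounds for general networks need not match.

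Private witnesses exclude one another. Standard population models have the opposite feature: mastering one capability makes the others more likely, whatever else is known. We show that this property, log-supermodularity, removes the third cost on every network. The argument has four steps.

- **A useful node always exists.** Some node is roughly balanced or is on the fringe with constant probability. Moreover, any gap in the set of mastery probabilities forces a likely fringe node (Theorem 3.1).
- **Entropy adds to the fringe.** A one step greedy rule uses at most $\frac32H_2+6F$ exact queries on average, within a factor $7.5$ of the best policy. A variant brings the coefficient of the entropy down to $1+\varepsilon$ (Theorem 4.1).
- **Noise prices the two terms separately.** Entropy is paid at channel capacity, and each fringe node at the rate of a binary sequential test. The bounds agree to first order when $\delta\to0$ and $\mathbb E[\varphi\log(1+\varphi)]$ is of lower order (Theorem 5.1).
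- **Tests need no supplied state.** For any hypothesis, including a conjunction with failed rules, not knowing the state adds a cost independent of $\delta$, up to constant factors (Theorem 6.1).

The new ingredient is an inequality across an arbitrary cut of the network (Lemma 3.3). Correlation inequalities, sequential tests and change of measure are standard tools. Section 7 shows which assumptions are needed, and Appendix A compares the results with earlier work.

## 2 MODEL

### 2.1 States, fringes and populations

Let $V$ be a finite nonempty set, partially ordered by reachability in a prerequisite DAG. The legal states $\mathcal K$ are the order ideals, that is, the sets containing every prerequisite of each of their members. The *inner fringe* of an ideal $I$ consists of its maximal elements. The *outer fringe* consists of the minimal elements of $V\setminus I$. Their union is

$$\partial I=\{v: I\triangle\{v\}\in\mathcal K\},\qquad \varphi(I)=|\partial I|\ge1 .$$

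The labels of $I$ on a set $Q$ determine $I$ among ideals if and only if

$$Q\supseteq\partial I. \tag{1}$$

Necessity follows from the definition. For sufficiency, an ideal that does not contain $I$ omits a maximal element of $I$, and one not contained in $I$ includes a minimal element of $V\setminus I$.

A *population* is a strictly positive probability distribution $\mu$ on $\mathcal K$, known to the evaluator. It is *log-supermodular* if

$$\mu(I)\,\mu(J)\le\mu(I\cup J)\,\mu(I\cap J)\qquad(I,J\in\mathcal K). \tag{2}$$

This is the lattice condition of Fortuin et al. (1971). It holds for the uniform population and for every population on a chain. It holds for independent capabilities and ferromagnetic Ising models conditioned on the rules. It also holds for item response models that are monotone in one latent ability (Holland & Rosenbaum, 1986), again conditioned on the rules.

Logarithms are natural unless marked. For $I\sim\mu$, let $H$ be the entropy, let $H_2=H/\log2$, and put

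$$p_v=\mu(v\in I),\quad \rho_v=\mu(v\in\partial I),\quad F=\mathbb E\,\varphi(I),\quad F^*=\mathbb E\big[\varphi(I)\log(1+\varphi(I))\big].$$

Write $h$ and $h_2$ for binary entropy in nats and bits, and $\mathrm{kl}$ for binary relative entropy. We use two consequences of (2).

**Monotonicity.** Let $v\notin W$, and let $y\subseteq y'$ be traces of ideals on $W$. Then

$$\mu(v\in I\mid I\cap W=y)\le\mu(v\in I\mid I\cap W=y'). \tag{3}$$

Indeed, the four functions theorem (Ahlswede & Daykin, 1978) gives $\mu(\mathcal A)\mu(\mathcal B)\le\mu(\mathcal A\vee\mathcal B)\mu(\mathcal A\wedge\mathcal B)$, where $\vee$ and $\wedge$ collect pairwise unions and intersections. Take $\mathcal A=\{I\cap W=y,\ v\in I\}$ and $\mathcal B=\{I\cap W=y',\ v\notin I\}$.

**Posteriors.** Fix consistent labels on some nodes. The ideals that agree with them form an interval $I_-\subseteq I\subseteq I_+$. Call $U=I_+\setminus I_-$ the *undetermined* set. The map $I\mapsto I\cap U$ identifies the interval with the ideals of $U$, and the fringe of $I\cap U$ in $U$ is $\partial I\cap U$. Conditioning on the interval preserves (2), as does multiplying by positive factors that each depend on one node. Every posterior is therefore a log-supermodular population on its undetermined set.

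### 2.2 Queries and costs

An exact query returns the label $\mathbf 1\{v\in I\}$. Let $\mathfrak D(\mu)$ be the least expected number of exact queries of a procedure that always outputs $I$.

A noisy query returns the label flipped independently with known probability $0<\eta<1/2$. Put

$$\ell=\log\frac{1-\eta}{\eta},\qquad \kappa=(1-2\eta)\ell,\qquad \mathsf c=\log2-h(\eta),\qquad a=\log(1/\delta).$$

Thus $\mathsf c$ is the channel capacity. A procedure is $\delta$-correct if, at *every* state, it stops almost surely and errs with probability at most $\delta$. Let $\mathfrak D_\eta(\mu,\delta)$ be the infimum of the expected number of noisy queries over $\delta$-correct procedures that output the state. The population enters the cost only, not the requirement of correctness.

Two standard facts will be needed; both are proved in Anonymous (2027, Appendix D).

**One node test** (Wald, 1945). To test a claimed label, add $\ell$ for each agreeing response and subtract $\ell$ for each other response, until the sum leaves $(-b,u)$, where $b,u>0$. A false claim exits above with probability at most $e^{-u}$ and has mean duration at most $(b+\ell)/\kappa$. A true claim exits below with probability at most $e^{-b}$ and has mean duration at most $(u+\ell)/\kappa$.

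**Change of measure.** Let $N_v$ count the queries at $v$. If a $\delta$-correct procedure must give different answers at $I$ and $J$, then

$$\kappa\sum_{v\in I\triangle J}\mathbb E_IN_v\ \ge\ \mathrm{kl}(1-\delta,\delta)\ \ge\ (1-\delta)a-\log2 . \tag{4}$$

The last expression is at least $a/4$ when $\delta\le1/4$.

## 3 SOME NODE IS BALANCED OR ON THE FRINGE

Linial & Saks (1985a) proved that under the uniform population some $p_v$ is bounded away from both $0$ and $1$. This fails under weights, even for a single node. The next theorem shows that the fringe is the only obstruction.

**Theorem 3.1** (Weighted central elements)**.** *Let $\mu$ be a log-supermodular population on any network.*

*(a) Some node satisfies $\min\{p_v,1-p_v\}+\rho_v\ge0.18$.*

*(b) If an open subinterval of $(0,1)$ of length $g>0$ contains no $p_v$, then some node satisfies*

$$\rho_v\ge\rho(g):=g^2e^{-2/g}/200 .$$

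For the uniform population, toggling $v$ shows that $\rho_v\le2\min\{p_v,1-p_v\}$. Part (a) then gives the Linial–Saks theorem, with constant $0.06$ in place of their value near $0.17$.

### 3.1 A scalar inequality

On the triangle $0\le\nu\le f\le1$, define

$$\psi_0(\nu,f)=f(1-\log f),\qquad \psi_M(\nu,f)=\nu+\frac{\log2}{M}+2e^{M/2}\sqrt{f-\nu}\quad(M>0).$$

These functions are nonnegative and concave. Below, $\psi$ denotes any one of them.

**Lemma 3.2.** *Let $0<\pi<1$, $0\le f\le1$ and $0\le\nu\le f\pi$. With $\lambda=-\log(1-\pi)$,*

$$\mathrm{kl}(\nu,\pi)\ge\big(1-\psi(\nu,f)\big)\lambda .$$

*Proof.* The case $f=0$ is immediate, so let $f>0$. Since $\nu\le f\pi\le\pi$, we have $\mathrm{kl}(\nu,\pi)\ge\mathrm{kl}(f\pi,\pi)$. Put $z=1/(1-\pi)\ge1$. Differentiation and the inequality $\log(1+xz)\le z\log(1+x)$, for $x\ge0$, give

$$\frac{d}{d\pi}\mathrm{kl}(f\pi,\pi)=(1-f)z-f\log\Big(1+\frac{1-f}{f}z\Big)\ge z\,(1-f+f\log f).$$

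As $d\lambda/d\pi=z$, integration from $0$ proves the claim for $\psi_0$.

For $\psi_M$, first suppose $\lambda\ge M$. Then

$$\mathrm{kl}(\nu,\pi)\ge(1-\nu)\lambda-\log2\ge\big(1-\nu-(\log2)/M\big)\lambda .$$

If $\lambda<M$, then $f-\nu\ge f(1-\pi)\ge fe^{-M}$. Hence $\psi_0\le2\sqrt f\le2e^{M/2}\sqrt{f-\nu}\le\psi_M$, and the claim for $\psi_0$ applies. □

### 3.2 The cut inequality

Fix any ideal $K$, and draw $I\sim\mu$. Call a node of the outer fringe of $K$ *free* if all its strict predecessors lie in $I$. Call a node of the inner fringe of $K$ *free* if none of its strict successors lies in $I$. For $v\in\partial K$, put

$$\nu_v=\mu(v\in I\triangle K),\qquad f_v=\mu(v\text{ is free}).$$

A node of $\partial K$ at which $I$ and $K$ differ is free. A free node at which they agree lies in $\partial I$. Therefore

$$\nu_v\le f_v\le\nu_v+\rho_v . \tag{5}$$

**Lemma 3.3** (Cut inequality)**.** *Let $\mu$ be log-supermodular. Suppose $e^+,e^-\ge0$ bound $\psi(\nu_v,f_v)$ from above on the outer and inner fringes of $K$, respectively. Then $e^++e^-\ge1$.*

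The lemma says that the two sides of a cut cannot both keep the other blocked. The proof compares each side with the law it would have if the other side agreed with $K$.

*Proof.* Let $\mu^+$ and $\mu^-$ be $\mu$ conditioned on $I\supseteq K$ and on $I\subseteq K$. Put

$$L=-\log\mu(K),\qquad L^\pm=-\log\mu^\pm(K).$$

Then $0\le L^\pm\le L$, and $L>0$ because there are at least two ideals. Let $\Delta^+$ be the relative entropy of the law of $I\cup K$ with respect to $\mu^+$. Let $\Delta^-$ be that of $I\cap K$ with respect to $\mu^-$.

*An upper bound on the two divergences.* We have $\mu^\pm=e^{L-L^\pm}\mu$ on the respective supports. By (2),

$$\mu^+(I\cup K)\,\mu^-(I\cap K)\ge e^{2L-L^+-L^-}\mu(I)\mu(K)=e^{L-L^+-L^-}\mu(I).$$

The pair $(I\cup K,I\cap K)$ determines $I$, so its relative entropy with respect to $\mu^+\otimes\mu^-$ is at most $L^++L^--L$. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. Thus

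$$\Delta^++\Delta^-\le L^++L^--L. \tag{6}$$

*A lower bound on each divergence.* List the outer fringe of $K$ as $v_1,\dots,v_m$. Adding any subset of these nodes to $K$ gives an ideal. Let $Y_i=I\cap\{v_1,\dots,v_{i-1}\}$, and define

$$\nu_i(y)=\mu(v_i\in I\mid Y_i=y),\qquad f_i(y)=\mu(v_i\text{ free}\mid Y_i=y),$$
$$\pi_i(y)=\mu^+(v_i\in I\mid Y_i=y)\in(0,1).$$

Put $\lambda_i=-\log(1-\pi_i(\varnothing))$. An ideal containing $K$ equals $K$ exactly when it omits every $v_i$. Hence $\sum_i\lambda_i=L^+$.

Apply (3) with $W=K\cup\{v_1,\dots,v_{i-1}\}$. First, it gives $\pi_i(y)\ge\pi_i(\varnothing)$. Second, on $Y_i=y$ the trace $I\cap W$ is contained in $K\cup y$, so

$$\mu(v_i\in I\mid I\cap W)\le\pi_i(y).$$

All strict predecessors of $v_i$ lie in $K$. The trace therefore determines whether $v_i$ is free, and the left side vanishes when it is not. Averaging gives $\nu_i(y)\le f_i(y)\pi_i(y)$.

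We claim that

$$\mathrm{kl}\big(\nu_i(y),\pi_i(y)\big)\ge\big(1-\psi(\nu_i(y),f_i(y))\big)\lambda_i .$$

If the bracket is negative, this is trivial. Otherwise it follows from Lemma 3.2 and $\pi_i(y)\ge\pi_i(\varnothing)$. Data processing, the chain rule and the concavity of $\psi$ now yield

$$\Delta^+\ge\sum_i\mathbb E_\mu\,\mathrm{kl}\big(\nu_i(Y_i),\pi_i(Y_i)\big)\ge\sum_i\big(1-\psi(\nu_{v_i},f_{v_i})\big)\lambda_i\ge(1-e^+)L^+ .$$

This also holds when $m=0$, since then $L^+=0$. Reversing the order and complementing all states preserves (2) and gives $\Delta^-\ge(1-e^-)L^-$.

Substitution in (6) gives $L\le e^+L^++e^-L^-\le(e^++e^-)L$. Divide by $L$. □

*Proof of Theorem 3.1.* Each set $\{v:p_v>s\}$ is an ideal.

(a) Take $K=\{v:p_v>1/2\}$, so that $\nu_v=\min\{p_v,1-p_v\}$. If the claim fails, (5) gives $f_v<0.18$ throughout $\partial K$. The function $f(1-\log f)$ increases on $[0,1]$ and is below $0.49$ at $0.18$. This contradicts Lemma 3.3 for $\psi_0$.

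(b) Let the interval be $(s,s+g)$, and take $K=\{v:p_v>s\}$. Then $\nu_v\le s$ on the outer fringe and $\nu_v\le1-s-g$ on the inner fringe. Put $\bar\rho=\max_v\rho_v$. Lemma 3.3 for $\psi_M$ with $M=2/g$, together with (5), gives

$$1\le1-g+g\log2+4e^{1/g}\sqrt{\bar\rho}.$$

Since $(1-\log2)^2/16>1/200$, this implies $\bar\rho\ge\rho(g)$. □

## 4 ENTROPY ADDS TO THE FRINGE

**Theorem 4.1** (The exact query law)**.** *For every network, every log-supermodular population and every $0<g<1$,*

$$\max\{H_2,F\}\le\mathfrak D(\mu)\le\min\Big\{\tfrac32H_2+6F,\ \ \frac{H_2}{1-g^2}+\frac{F}{\rho(g)}\Big\}.$$

*The first upper bound holds for the rule that always queries an undetermined node maximizing $h_2(p_v)+4\rho_v$ under the current posterior.*

*Proof.* The lower bounds are the source coding bound and (1).

Consider any rule that queries undetermined nodes until none remain. Let $p^{(t)}$ and $\rho^{(t)}$ be the posterior mastery and fringe probabilities of the node chosen at step $t$. The chain rule for entropy, and the fact that each fringe node is queried exactly once, give

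$$\mathbb E\sum_th_2(p^{(t)})=H_2,\qquad \mathbb E\sum_t\rho^{(t)}=F. \tag{7}$$

Theorem 3.1 applies at every step, by the closure of posteriors in Section 2.1.

For the node from part (a), put $x=\min\{p_v,1-p_v,0.18\}$. Concavity and $h_2(0.18)>2/3$ give $\frac32h_2(p_v)\ge x/0.18$. Also $6\rho_v\ge(0.18-x)/0.18$. The stated rule therefore has $\frac32h_2(p^{(t)})+6\rho^{(t)}\ge1$ at every step. Sum and use (7).

For the second bound, query a node with $|p_v-1/2|<g/2$ if there is one. It has $h_2(p_v)\ge4p_v(1-p_v)\ge1-g^2$. Otherwise query the node from part (b). At every step $h_2(p^{(t)})/(1-g^2)+\rho^{(t)}/\rho(g)\ge1$, and (7) finishes the proof. □

The network can be removed from the statement.

**Corollary 4.2.** *Let $\mu$ be any distribution on $\{0,1\}^n$ satisfying the lattice condition (2), with zeros allowed. Let $F$ be the mean size of a smallest set of coordinates that distinguishes the sample from the rest of the support. The least expected depth of a decision tree identifying the sample lies between $\max\{H_2,F\}$ and $\frac32H_2+6F$.*

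*Proof.* The support is a sublattice. Delete constant coordinates and merge coordinates that always agree. Unless the support is a single point, Birkhoff's representation identifies it with the ideals of a nonempty poset. By (1), the smallest distinguishing set is the fringe. □

## 5 NOISE PRICES THE TWO TERMS SEPARATELY

**Theorem 5.1** (The noisy law)**.** *For $0<\eta<1/2$ and $0<\varepsilon<1$ there is a constant $A=A(\eta,\varepsilon)$ with the following property. For every network, every log-supermodular population and every $0<\delta\le1/4$,*

$$(1-\delta-\varepsilon)\Lambda-AF\ \le\ \mathfrak D_\eta(\mu,\delta)\ \le\ (1+\varepsilon)\Lambda+AF^*,\qquad \Lambda=\frac H{\mathsf c}+\frac{F\log(1/\delta)}{\kappa}.$$

*The lower bound holds for every population.*

For fixed $\eta$, the ratio $\mathfrak D_\eta/\Lambda$ thus tends to one along any sequence of such instances with $\delta\to0$ and $F^*/\Lambda\to0$. The networks may grow arbitrarily fast. Since (4) also gives $\mathfrak D_\eta\ge Fa/(4\kappa)$, the cost is $\Theta_\eta(H+Fa)$ whenever $F^*=O(H+Fa)$. This includes every $\delta\le1/(4|V|)$.

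The upper bound reads balanced nodes once and likely fringe nodes repeatedly. It keeps rereading the latter, so that an early mistake is eventually repaired.

**Algorithm 5.2.** Fix $g,\zeta\in(0,1/4]$. Let $n_t$ be the least positive odd integer with $\exp(-2n_t(1/2-\eta)^2)\le\zeta t^{-6}$. Start with an empty set $Q$ of *settled* nodes. At step $t=1,2,\dots$, do the following.

1. *Refresh.* Query each node of $Q$ until it has $n_t$ refresh responses in total, and label it by their majority. If no ideal agrees with the labels, end the step.
2. *Update.* Form the posterior of $\mu$ given all responses so far, and condition it on the labels. Call the result the belief.
3. *Probe or settle.* Suppose the labels leave some nodes undetermined. If one has $|p_v-1/2|<g/2$ under the belief, query it once. Otherwise add to $Q$ an undetermined node with largest $\rho_v$.
4. *Check.* Suppose instead that the labels determine an ideal $J$. In the $l$th check, test the label of $J$ at each node of $\partial J$ with fresh queries and thresholds $u=a+l\log2$ and $b=\log(t/\zeta)$. Output $J$ if all tests exit above.

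While the labels are right, each probe gains nearly $\mathsf c$ nats, and each settlement finds a new fringe node with probability at least $\rho(g)$. For the converse, split the queries at each node into a constant number of early ones and the rest. Late queries carry almost no information about the state, but (4) forces about $a/\kappa$ of them at every fringe node. The two costs are therefore paid by different queries. Appendix B gives both proofs.

## 6 TESTING WITHOUT A SUPPLIED STATE

Let $\mathcal X\supseteq\mathcal K$ be any family of subsets of $V$, and let $\chi:\mathcal X\to\{0,1\}$ be a nonconstant hypothesis. Its fractional certificate complexity at an ideal $I$ is

$$C(I)=\min_{w\ge0}\Big\{\sum_vw_v:\ \sum_{v\in I\triangle J}w_v\ge1\ \text{ for all }J\in\mathcal X\text{ with }\chi(J)\ne\chi(I)\Big\}.$$

In Anonymous (2027), $\mathcal X$ consists of the states with at most $r$ failed rules, and $\chi$ asks whether a target set $S$ is mastered. For $I\supseteq S$, the number $C(I)$ is their coefficient $C_r(G[I],S)$, and they show that verifying a supplied $I$ costs $\Theta_\eta(C(I)a)$.

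**Theorem 6.1** (The price of an unknown state)**.** *Let $\mu$ be a log-supermodular population on $\mathcal K$, and let $0<\delta\le1/4$. The optimal expected cost $\mathfrak T$ under $\mu$, over tests of $\chi$ that are $\delta$-correct on all of $\mathcal X$, satisfies*

$$\frac{a\,\mathbb E\,C(I)}{4\kappa}\ \le\ \mathfrak T\ \le\ A_\eta\big(a\,\mathbb E\,C(I)+H+F^*\big),$$

*where $A_\eta$ depends only on $\eta$.*

The overhead $H+F^*$ does not depend on the hypothesis, the failure budget or the confidence. Cost is measured on states that obey the rules, while correctness covers all of $\mathcal X$. The procedure is Algorithm 5.2 with a sampled certificate in place of the fringe check (Appendix C).

## 7 LIMITS OF THE LAW

A population is *positively associated* if any two increasing events are nonnegatively correlated. Condition (2) implies this (Fortuin et al., 1971), but association alone leaves room for private witnesses.

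**Proposition 7.1** (Association is not enough)**.** *For each $t\ge3$ there is a positively associated population on a network of $2t+2$ nodes with $H=O(\log t)$, $F\le2$ and $\mathfrak D(\mu)=\Omega(t)$.*

*Proof.* Take nodes $\bot,\top,x_1,\dots,x_t,y_1,\dots,y_t$, with $\bot\prec x_i\prec y_j\prec\top$ whenever $i\ne j$. The ideal $I_j=\{\bot,y_j\}\cup\{x_i:i\ne j\}$ has fringe $\{x_j,y_j\}$. The ideals $\varnothing$ and $V$ have one fringe node each. Give these two mass $1/3$ each, and give each $I_j$ mass $1/(3t)$. A query separates at most one $I_j$ from the others, so identification costs at least $(t-1)/6$ on average.

A nontrivial increasing event contains $V$ and omits $\varnothing$. Suppose two such events contain fractions of the $I_j$ that sum to $s\in[0,2]$. Their covariance is at least

$$\frac{\max\{1,s\}}3-\frac{(1+s/2)^2}9\ge\frac1{12}.$$

Mixing in a sufficiently small uniform component makes the distribution strictly positive and preserves the claims. □

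Averaging is also necessary. On the same network, let $K=\{\bot,x_1,\dots,x_t\}$ and $\mu(I)\propto t^{-|I\triangle K|}$. This population satisfies (2), and $\mu(I_j)\ge e^{-3}t^{-2}$. Yet identifying the $I_j$ takes order $t$ queries at one of them. No bound of order $\log(1/\mu(I))+\varphi(I)$ can hold at each state.

Finally, $F^*$ cannot be replaced by $F$ in the upper bound of Theorem 5.1. For $n$ unrelated uniform capabilities, $H$ and $F$ have order $n$, but even their parity needs order $n\log n$ noisy queries on average at small constant error (Evans & Pippenger, 1998).

**Scope.** The network, population and noise level are known. We do not characterize the worst case cost over an arbitrary favorable family, and the overhead in Theorem 6.1 need not be tight for a particular hypothesis. The policies use the posterior numbers $p_v$ and $\rho_v$. Computing these exactly is hard in general, because counting ideals is #P-complete (Provan & Ball, 1983). Whether $H_2+O(F)$ exact queries suffice under (2) remains open.

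## AI USE STATEMENT

A language model developed and wrote this paper. The proofs have not been checked independently, and no experiments are reported.

## A RELATED WORK

**Search in ordered structures.** The closest result is the central element theorem, which identifies an ideal with $O(\log|\mathcal K|)$ exact queries (Linial & Saks, 1985a,b). The idea of splitting the poset into likely and unlikely nodes and comparing the two sides goes back to that work. Dubhashi et al. (1993) relate finding central elements to counting ideals. For a general prior, one can partition a poset of width $W$ into $W$ chains and search each with the code of Gilbert & Moore (1959), at total cost $H_2+2W$.

Both bounds can be arbitrarily far from optimal. On a complete binary tree of depth $d$ whose root is the basic prerequisite, take $\mu(I)\propto8^{-|I|}$. There are at most $4^s$ ideals of size $s$, so $H$ and $F$ are bounded, while $W$ and $\log|\mathcal K|$ have order $2^d$.

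**Knowledge assessment and greedy search.** Fringes and property (1) come from knowledge space theory (Doignon & Falmagne, 2015). The half split rule queries the most balanced node (Falmagne & Doignon, 1988). Its general guarantee is a factor $O(\log(1/\min_I\mu(I)))$ (Dasgupta, 2004). Adding a fringe term gives a constant factor under (2). We make no claim about the unmodified rule.

**Noisy search.** Paying for entropy at capacity and for confidence at a divergence is the pattern of Burnashev (1976); Naghshvar & Javidi (2013) study it for active testing. Sharp bounds are known on a chain (Dereniowski et al., 2021; Gu & Xu, 2023). Theorem 3.1(b) is what lets single node queries approach capacity on a general network. Revealing a heavily queried bit is a device of Feige et al. (1994), also used by Gu et al. (2025). The sampled certificate in Appendix C and the race against a direct test follow Anonymous (2027).

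| Setting | Known | Here, under (2) |
|---|---|---|
| Central elements | uniform population | all populations, with a fringe alternative |
| Exact queries | $O(\log\lvert\mathcal K\rvert)$ and $H_2+2W$ | $\Theta(H_2+F)$ on every network |
| Greedy policies | logarithmic factor | factor $7.5$ with a fringe term |
| Noisy search constants | chains | every network, up to a factor $1-\delta$ and an additive $O(F^*)$ |

Table 1: The results and their closest predecessors.

## B PROOF OF THE NOISY LAW

### B.1 Upper bound

Run Algorithm 5.2. In this subsection $A$ denotes constants depending only on $\eta,g,\zeta$.

*Correctness.* Fix any true ideal $I$. By (1), a candidate $J\ne I$ has a wrong label on $\partial J$. The $l$th check therefore accepts a wrong candidate with probability at most $\delta2^{-l}$, and the total error is at most $\delta$. We show below that the mean cost under $\mu$ is finite. Since $\mu$ is strictly positive, the procedure stops almost surely at every ideal.

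*Bad steps.* Call a step *bad* if some majority label is wrong after its refresh, and *good* otherwise. Generate in advance the flips of the refresh responses of the $j$th settled node, for every $j$. Fewer than $t$ nodes are settled at the start of step $t$. Hoeffding's inequality and a union bound give

$$\mathbb P(\text{step }t\text{ occurs and is bad}\mid I)\le\zeta t^{-5}. \tag{8}$$

The number $B$ of bad steps satisfies $B^2\le\sum_tt^2\mathbf 1\{t\text{ bad}\}$, so $\mathbb E[B^2\mid I]\le2\zeta$.

*Good steps.* Every good step is a probe, a settlement or a check. Let $P$, $S$ and $R$ count these three kinds of good step.

Let $\mathcal G_t$ be generated by all responses through the refresh of step $t$, together with the true labels of the nodes settled by then. These fields increase, and $\mathcal G_t$ determines which steps up to $t$ are good. Given $\mathcal G_t$, the law of $I$ is $\mu$ multiplied by the response likelihoods and conditioned on the true labels. At a good step this is exactly the belief.

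The information carried by one response is a concave function of $p_v$, equal to $0$ at the endpoints and $\mathsf c$ at $1/2$. A good probe therefore carries at least $(1-g)\mathsf c$ nats given $\mathcal G_t$. By Theorem 3.1(b), a good settlement selects a new node that lies in $\partial I$ with conditional probability at least $\rho(g)$. The chain rule and a count of fringe nodes give

$$\mathbb EP\le\frac H{(1-g)\mathsf c},\qquad \mathbb ES\le\frac F{\rho(g)}. \tag{9}$$

At any check, (1) gives $\varphi(J)\le|Q|\le t$. A good check has $J=I$ and so fails with conditional probability at most $\zeta$. Hence $\mathbb P(R>j\mid I)\le\zeta^j$. The total number of steps, $T=P+S+R+B$, satisfies

$$\mathbb ET\le\frac H{(1-g)\mathsf c}+AF. \tag{10}$$

Probes use at most $T$ queries.

*Cost of checks.* A good check with index $l$ has conditional mean cost at most $\varphi(I)(a+l\log2+\ell)/\kappa$. Here $l\le R+B$, and $\mathbb E[R(R+B)\mid I]\le A$. Good checks thus cost at most $Fa/((1-\zeta)\kappa)+AF$ in expectation.

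A bad check at step $t$ has conditional mean cost at most $t(a+t+\log(1/\zeta)+\ell)/\kappa$. By (8), bad checks cost at most $2\zeta a/\kappa+A$ in expectation.

*Cost of refreshes.* At most $Z=S+B$ nodes are ever settled, so refreshes use at most $AZ(1+\log T)$ queries. For any $0<\theta<1$, the inequality $\log x\le x$ gives

$$Z\log T\le\theta T+Z\log(Z/\theta). \tag{11}$$

It remains to bound $\mathbb E[Z\log(1+Z)]$. Let $v_j$ be the node of the $j$th good settlement. Weighting the count in (9) by $\log(1+j)$ gives

$$\rho(g)\,\mathbb E\sum_{j\le S}\log(1+j)\le\mathbb E\sum_{j\le S}\log(1+j)\mathbf 1\{v_j\in\partial I\}\le\mathbb E[\varphi(I)\log(1+S)]\le F^*+1+\mathbb ES .$$

The last step uses $\varphi\log((1+S)/\varphi)\le1+S$. The sum on the left is at least $\frac12S\log(1+S)$, and $F^*\ge F\log2\ge\log2$. Hence $\mathbb E[S\log(1+S)]\le AF^*$. Since $Z\log(1+Z)\le4S\log(1+S)+4B^2$, we obtain $\mathbb E[Z\log(1+Z)]\le AF^*$.

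*Total.* Combining these bounds with (10) and (11), the expected number of queries is at most

$$(1+A\theta)\frac H{(1-g)\mathsf c}+\Big(\frac1{1-\zeta}+2\zeta\Big)\frac{Fa}\kappa+A\big(1+\log(1/\theta)\big)F^* .$$

Choose $g$ and $\zeta$ small in terms of $\varepsilon$, and then choose $\theta$. □

### B.2 Lower bound

Fix a $\delta$-correct procedure with output $\hat I$ and finite mean cost $\bar\tau$ under $\mu$. Let $m$ be an odd integer, to be chosen. Call the first $m$ queries at each node *early* and the others *late*. Write $\bar\tau=\bar\tau_{\rm early}+\bar\tau_{\rm late}$.

*Late queries pay for confidence.* Apply (4) to $I$ and $I\triangle\{v\}$ for each $v\in\partial I$. Summing and averaging gives

$$\bar\tau_{\rm late}\ge F\Big(\frac{(1-\delta)a-\log2}{\kappa}-m\Big). \tag{12}$$

*Early queries pay for entropy.* Let $q$ be the unconditional law of $\hat I$. Data processing and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ show that the mutual information between $I$ and $\hat I$ is at least

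$$\sum_J\mu(J)\,\mathrm{kl}\big(\mathbb P_J(\hat I=J),q(J)\big)\ge(1-\delta)\sum_J\mu(J)\log\frac1{q(J)}-\log2\ge(1-\delta)H-\log2. \tag{13}$$

To bound this information from above, include the procedure's random seed in the transcript. Also insert the true label of each node just before its first late query. Given the past, a late response then carries no information, and an early response carries at most $\mathsf c$.

An inserted label carries $h(x)$, where $x$ is the conditional probability that it differs from the majority of the node's $m$ early responses. For $0<s\le1/2$,

$$h(x)\le x\log(1/s)+(1-x)\log\frac1{1-s}\le x\log(1/s)+2s .$$

The expected number of insertions is at most $\bar\tau$. The expected sum of the numbers $x$ is the expected number of insertions that contradict the majority. Generate each node's flips in advance. Whether a node is ever queried is independent of its own flips, so this expected number is at most $\beta_m\bar\tau$, where $\beta_m=\exp(-2m(1/2-\eta)^2)$.

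Choose $s$ and then $m$, depending only on $\eta$ and $\varepsilon$, so that $\beta_m\log(1/s)+2s\le\varepsilon\mathsf c$. By the chain rule at finite horizons and passage to the limit, the enlarged transcript carries at most $\mathsf c(\bar\tau_{\rm early}+\varepsilon\bar\tau)$ nats about $I$. With (13),

$$\bar\tau_{\rm early}+\varepsilon\bar\tau\ge\big((1-\delta)H-\log2\big)/\mathsf c .$$

Adding (12) and using $F\ge1$ gives $(1+\varepsilon)\bar\tau\ge(1-\delta)\Lambda-AF$. This proves the lower bound, and (2) was not used. □

## C PROOF OF THE TESTING BOUND

*Lower bound.* By (4), the weights $4\kappa\,\mathbb E_IN_v/a$ are feasible for $C(I)$. Sum over $v$ and average over $I$.

*The procedure.* Run Algorithm 5.2 with $g=\zeta=1/4$, changing only its last instruction. If the labels determine $J$ at a step $t<C(J)$, end the step without a check. If $t\ge C(J)$, perform the $l$th check as follows.

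Take optimal weights $w$ for $C(J)$, and run up to

$$M=\big\lceil2C(J)\big(a+(l+1)\log2\big)\big\rceil$$

blocks. Each block draws a node from $w/C(J)$ and tests its label in $J$ with thresholds $u=\log2$ and $b=\log(4M)$. A lower exit ends the check. If all $M$ blocks exit above, output $\chi(J)$.

Alternate the queries of this procedure with those of an independent direct reader, and stop at the first output. The reader queries every node a fixed number of times, enough to recover the whole state with probability at least $1-\delta/2$, and then evaluates $\chi$. It guarantees stopping on all of $\mathcal X$ and at most doubles the cost.

*Correctness.* Suppose the true state lies in $\mathcal X$ and its value differs from $\chi(J)$. Each block draws a node where the two states differ with probability at least $1/C(J)$, and then exits below with probability at least $1/2$. The check passes with probability at most $e^{-M/(2C(J))}\le\delta2^{-l-1}$. Summing over $l$ and adding the reader's error gives at most $\delta$.

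*Cost.* A check has mean cost $O_\eta(M)$ at every state. Indeed, blocks with a true claim cost $O_\eta(1)$ each. Blocks with a false claim cost $O_\eta(\log(4M))$ each, and at most two of them occur in expectation. A good check passes with probability at least $3/4$.

The belief accounts for all responses of the main procedure, including those in checks. Hence (8), (9) and the tail bound on $R$ hold unchanged. There are at most $C(I)$ additional good steps without a check, so

$$\mathbb ET=O_\eta\big(H+F+\mathbb E\,C(I)\big).$$

As in Appendix B.1, probes and refreshes cost $O_\eta(\mathbb ET+F^*)$. Good checks cost $O_\eta(a\,\mathbb E\,C(I))$, because $l\le R+B$ and $\mathbb E[R(R+B)\mid I]$ is bounded. A bad check at step $t$ has $C(J)\le t$ and $l\le t$, so $M=O(t(a+t))$. By (8), all bad checks together cost $O_\eta(a)$. Since $C(I)\ge1$, these terms sum to the bound of Theorem 6.1. □
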